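\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Non-parametric multiple change-point detection\\ at the Chernoff information threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a rank-based procedure, Non-Parametric Pool-Isolate (NPPI), for estimating the number and locations of distributional changes, and determine how much information it needs for arbitrary unknown distributions. There are two requirements, both in terms of Chernoff information: one on single changes and one on runs of neighbouring changes. Their leading constants are optimal for every choice of distributions, and the second does not follow from the first. For changes of any size we prove a finite-sample version in Kolmogorov--Smirnov distance. With at most $T^a$ changes among $T$ observations, it replaces the large constant in the consistency theorem of Anastasiou and Fryzlewicz by the exact value $\max\{(1+\sqrt a)/\sqrt2,\,2\sqrt a\}$. The locations are estimated at the optimal rate right down to these thresholds.
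\end{abstract}

\noindent\textbf{Keywords:} Non-parametric statistics; segmentation; Chernoff information; exact threshold

\section{Introduction}

This paper concerns offline detection of multiple changes in distribution, when the form of the distributions is unknown. We observe independent real random variables
\begin{equation}\label{model}
X_t\sim F_j,\qquad r_{j-1}<t\le r_j,\qquad j=1,\ldots,N+1,
\end{equation}
where $0=r_0<r_1<\cdots<r_{N+1}=T$ and $F_j\ne F_{j+1}$. The aim is to estimate $N$ and $r_1,\ldots,r_N$. We identify a law with its distribution function, write $\|\cdot\|$ for the supremum norm, and put
\[
\delta_j=r_j-r_{j-1},\qquad \ell_j=\min\{\delta_j,\delta_{j+1}\},\qquad \kappa_j=\|F_{j+1}-F_j\|.
\]

For a single change, consistency goes back to Carlstein \cite{Car}, the optimal rate to D\"umbgen \cite{Dum}, and efficiency under regular local alternatives to Ritov \cite{Rit}. For multiple changes, Zou et al.\ \cite{Zou} use an integrated likelihood, and Madrid Padilla et al.\ \cite{Pad} use Kolmogorov--Smirnov (KS) contrasts. Our starting point is Theorem~1 of Anastasiou and Fryzlewicz \cite{AF}, on their Non-Parametric Isolate-Detect (NPID) method. It asserts consistent estimation of $N$, with location errors of order $\kappa_j^{-2}$ at best. Mean-dominant norms are bounded by the supremum norm, so its assumption entails
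\begin{equation}\label{AF}
\min_j\kappa_j\sqrt{\ell_j}\ \ge\ \underline C\sqrt{\log T}.
\end{equation}
The constants in its proof require $\underline C>8\sqrt6$. Pilliat et al.\ \cite{PCV} give a multiscale condition with $\log(T/\ell_j)$ in place of $\log T$, again up to a constant.

Leading constants have mainly been studied for changes in a Gaussian mean. Verzelen et al.\ \cite{VFLR} find the optimal rates and leave the constant for multiple changes open. Jang and Walther \cite{JW} find the constant for covering every change by a significant interval, and Davis and Walther \cite{DW} treat the same task under false discovery rate control. Significant intervals can overlap, so these constants do not by themselves determine when $N$ can be estimated. Hore and Ramdas \cite{HR} construct distribution-free lower confidence bounds for $N$.

Any condition of the form \eqref{AF} has to cover the least favourable distributions at a given KS distance. We ask what is needed for the distributions actually present. Theorems~\ref{thm:ch} and~\ref{thm:low} answer this question, including the leading constant. In a range of cases, a procedure that knows nothing about the distributions needs the same segment length as the best procedure that knows them (Corollary~\ref{cor:fin}). The answer cannot be given one change at a time: two neighbouring changes can require twice the segment length that either requires alone. Theorem~\ref{thm:ks} covers changes of any size, and Corollary~\ref{cor:ks} gives the exact constant in \eqref{AF}.

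NPPI has two stages. The first scores the pieces of a candidate partition for inhomogeneity and pools the scores over consecutive pieces. A partition that uses one cut for two true changes divides the evidence between the pieces on either side of that cut, and pooling recovers it. The smallest accepted partitions determine $\hat N$. In the second stage, they also supply intervals that isolate the changes, in the spirit of \cite{AF}, and each change is located within its interval.

Several ingredients are borrowed. Choosing the smallest accepted partition is the principle of \cite{FMS,Run,HR}, and thresholds that depend on the candidate piece appear in \cite{LMS}. Weighted families of local two-sample tests are used in \cite{JW}. The optimality of multinomial likelihood ratios in the large deviation sense is due to Hoeffding \cite{Hoe} and, for two samples, Gutman \cite{Gut}. Our scores are logarithms of calibrated e-values \cite{VW}, accumulated as in Page's scheme \cite{Page}. The analysis of the second stage follows \cite{Dum}.

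Section~\ref{sec:main} defines the method and states the results. Section~\ref{sec:comp} covers computation and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Methodology and Theory}\label{sec:main}

\subsection{Methodology}

The only input besides the data is a level $\alpha\in(0,1)$. Let $\hat F_{s,e}$ be the empirical law of $X_{s+1},\ldots,X_e$, and let $H(x,y)=2xy/(x+y)$. For a partition $\cA$ of $\mathbb R$ into $|\cA|<\infty$ intervals, possibly degenerate, write $\KL_\cA(P,Q)=\sum_{A\in\cA}P(A)\log\{P(A)/Q(A)\}$.

\paragraph{The contrast function.}
A \emph{comparison} $\tau=(g,b,u,v)$ consists of a mesh $g\in\{1,2,4,\ldots\}$, a multiple $b$ of $g$, and positive integers $u,v$. Its \emph{arms} are
\[
(b-ug,\,b]\qquad\text{and}\qquad(b+g-1,\,b+g-1+vg],
\]
of lengths $x=ug$ and $y=vg$. Let $\hat P,\hat Q$ be the empirical laws on the arms, and $\hat R=(x\hat P+y\hat Q)/(x+y)$. Set
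\begin{gather*}
Z_\tau=\sqrt{H(x,y)}\,\|\hat P-\hat Q\|,\qquad
J_\tau^\cA=x\,\KL_\cA(\hat P,\hat R)+y\,\KL_\cA(\hat Q,\hat R),\\
B_\tau=\max\Big\{(Z_\tau-2)_+^2,\ \max_\cA\big[J_\tau^\cA-3|\cA|\log(x+y+1)\big]\Big\}.
\end{gather*}
The contrast $B_\tau$ depends only on the ranks, and ties are allowed.

\paragraph{The score of an interval.}
If $I=(s,e]$ contains both arms of $\tau$, define the penalty
\[
\pi_I(\tau)=\log\Big\{16\,\frac{\min\{b-s,e-b\}}{g}\,(uv)^2\big(1+\log(T/g)\big)^3\Big\}.
\]
Comparisons near an end of $I$ are penalized least. With the maximum taken over these $\tau$, put
\[
M(I)=\max\big\{0,\ \max_\tau[B_\tau-\pi_I(\tau)]\big\},\qquad S(I)=\psi(M(I)),\qquad \psi(z)=z+\log\frac{2}{(2+z)^2}.
\]

\paragraph{Pooling.}
Integer \emph{cuts} $0<c_1<\cdots<c_K<T$ divide $(0,T]$ into pieces $I_1,\ldots,I_{K+1}$. This partition is \emph{admissible} if
\begin{equation}\label{adm}
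\sum_{l=i}^kS(I_l)\le\zeta_i:=\log\Big(\frac2\alpha\min\Big\{K+1,\frac T{|I_i|}\Big\}\Big)\qquad\text{for all }1\le i\le k\le K+1.
\end{equation}
The partition into singletons is always admissible. NPPI proceeds as follows.
\begin{enumerate}
\item Let $\hat N$ be the smallest number of cuts in an admissible partition.
\item Let $\underline c_j$ and $\bar c_j$ be the smallest and largest values of $c_j$ among admissible partitions with $\hat N$ cuts. Put $\bar c_0=0$ and $\underline c_{\hat N+1}=T$.
\item For $j=1,\ldots,\hat N$, set
\[
w_j=\min\{\bar c_j-\bar c_{j-1},\ \underline c_{j+1}-\underline c_j\},\quad
s_j=\max\{\bar c_{j-1},\ \underline c_j-w_j\},\quad
e_j=\min\{\underline c_{j+1},\ \bar c_j+w_j\}.
\]
\item Let $\hat r_j$ be the first maximizer of $(b-s_j)(e_j-b)\|\hat F_{s_j,b}-\hat F_{b,e_j}\|$ over the integers $b\in[\underline c_j,\bar c_j]\cap(s_j,e_j)$. If there are none, put $\hat r_j=\underline c_j$.
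\end{enumerate}

\subsection{Theoretical behaviour of NPPI}

In every model \eqref{model} we have $\Prob(\hat N\le N)\ge1-\alpha$, by Lemma~\ref{lem:null}. This settles the case $N=0$, so assume $N\ge1$. We say that NPPI \emph{succeeds with constant $C$} if there is an event $\Omega$ with $\Prob(\Omega)\ge1-2\alpha$ on which
\[
\hat N=N\qquad\text{and}\qquad r_j\in[\underline c_j,\bar c_j]\subset(r_{j-1},r_{j+1})\quad\text{for all }j,
\]
and if, for all $j$ and $z>0$,
\begin{equation}\label{tail}
\Prob\big(\Omega\cap\{\kappa_j^2|\hat r_j-r_j|>z\}\big)\le6\exp(-z/C).
\end{equation}
By a union bound, success implies that for every $d>0$,
\begin{equation}\label{max}
\Prob\Big(\hat N=N,\ \max_j\kappa_j^2|\hat r_j-r_j|\le C(\log N+d)\Big)\ge1-2\alpha-6\ee^{-d}.
\end{equation}
In asymptotic statements we take $\alpha\to0$ with $\log(1/\alpha)=o(\log T)$, and ``succeeds'' means for all large $T$, with $C$ independent of $T$.

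For laws $G,F$ with densities $g,f$ with respect to a common measure, and for $0<\lambda<1$, let
\[
\Ch_\lambda(G,F)=-\log\int g^\lambda f^{1-\lambda}.
\]
The supremum over $\lambda$ is the Chernoff information. Define
\begin{equation}\label{info}
\cI_{F,F'}(\lambda;x,y)=\inf_G\big\{x\,\Ch_\lambda(G,F)+y\,\Ch_\lambda(G,F')\big\},\qquad \cI_j=\cI_{F_j,F_{j+1}},
\end{equation}
with the infimum over all laws. This measures how far $x$ observations from $F$, followed by $y$ from $F'$, are from being homogeneous. It is finite, non-negative and concave in $\lambda$. It is non-decreasing and homogeneous of degree one in $(x,y)$. Finally, put
\[
\rho_j=\frac{\max\{\delta_j,\delta_{j+1}\}}{\ell_j},\qquad m_j=\min\{N\rho_j,\ T/\ell_j\},\qquad n_j=\min\{N,\ T/\ell_j\}.
\]

A \emph{chain} consists of indices $1\le j_0<j_1\le N$ and positive numbers $x_j,y_j$, $j_0\le j\le j_1$, such that
\[
x_{j_0}=\delta_{j_0},\qquad y_j+x_{j+1}=\delta_{j+1}\quad(j_0\le j<j_1),\qquad y_{j_1}=\delta_{j_1+1}.
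\]
It describes a rival segmentation, in which $r_{j_0},\ldots,r_{j_1}$ are replaced by the $j_1-j_0$ points $r_j+y_j$, $j_0\le j<j_1$.

For a sequence of models indexed by $T$ and some fixed $\eps\in(0,1/2]$, we make the following assumptions.
\begin{itemize}
\item[(B0)] For all $j$, $\kappa_j\ge\eps$ and $\ell_j\ge\eps\log T$. For each $\eta>0$ there is a $k$, independent of $j$ and $T$, such that $dF_j/d(F_j+F_{j+1})$ is within $\eta$ in $L^1(F_j+F_{j+1})$ of a step function with at most $k$ pieces.
\item[(B1)] For every $j$ there is a $\lambda\in[\eps,1-\eps]$ with
\[
\cI_j(\lambda;\delta_j,\delta_{j+1})\ge(1+\eps)\{\lambda\log m_j+(1-\lambda)\log N\}.
\]
\item[(B2)] For every chain there is a $\lambda\in[\eps,1-\eps]$ with
\[
\sum_{j=j_0}^{j_1}\cI_j(\lambda;x_j,y_j)\ge(1+\eps)\log N.
\]
\end{itemize}
The second part of (B0) only asks for uniformity. Step functions are dense in $L^1$, so it holds whenever the $F_j$ come from a fixed finite set of arbitrary laws. It also holds if the likelihood ratios have a bounded number of monotone pieces.

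\begin{theorem}\label{thm:ch}
In model \eqref{model}, NPPI succeeds under \textup{(B0)--(B2)}.
\end{theorem}

The next result is non-asymptotic. It allows arbitrarily small changes and does not use (B0).

\begin{theorem}\label{thm:ks}
For each $\eps\in(0,1]$ there is a $C=C(\eps)$ such that NPPI succeeds with constant $C$ in every model \eqref{model} that satisfies, for all $j$,
\begin{equation}\label{kscond}
\kappa_j\sqrt{H(\delta_j,\delta_{j+1})}\ge(1+\eps)\big(\sqrt{\log m_j}+\sqrt{\log n_j}\big)+C\sqrt{\log\frac{2(1+\log(T/\ell_j))}{\alpha}}.
\end{equation}
\end{theorem}

\subsection{Lower bounds and exact thresholds}

We say that \emph{counting is impossible} in a sequence of classes of models if, for every estimator $\tilde N$, the infimum of $\Prob(\tilde N=N)$ over the class tends to zero. The estimator may depend on the class, and hence on all the distributions involved.

\begin{theorem}\label{thm:low}
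Let $0<a<1$.
\begin{itemize}
\item[(i)] Let $F\ne F'$ be any laws and let $z>0$ satisfy
\begin{equation}\label{low1}
\sup_{0<\lambda<1}\{z\,\Ch_\lambda(F,F')-\lambda-(1-\lambda)a\}<0.
\end{equation}
Consider the models with $N\le T^a$ in which segments with law $F'$ and length $\ell=\lceil z\log T\rceil$ alternate with segments with law $F$ and length at least $\ell\log T$. Counting is impossible in this class.
\item[(ii)] Let $k\ge1$. Fix a pattern of $k+1$ segments with lengths $\lceil z_j\log T\rceil$ and any laws $F_j\ne F_{j+1}$. Suppose that positive numbers with $x_1=z_1$, $y_j+x_{j+1}=z_{j+1}$ and $y_k=z_{k+1}$ satisfy
\begin{equation}\label{low2}
\sup_{0<\lambda<1}\sum_{j=1}^k\cI_j(\lambda;x_j,y_j)<a.
\end{equation}
Then there is a second pattern of the same length, with fewer changes, for which counting is impossible in the following class. There are $\lfloor T^a/(k+2)\rfloor$ evenly spaced blocks, each following one of the two patterns. Between and around them is a fixed background law that occurs in neither pattern.
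\end{itemize}
\end{theorem}

Part (i) is the reverse of (B1) when $\rho_j\to\infty$, since then $\cI_j(\lambda;\delta_j,\delta_{j+1})/\log T\to z\Ch_\lambda(F,F')$ by Lemma~\ref{lem:approx}(b). Part (ii) with $k=1$ is the reverse of (B1) when $\rho_j$ is bounded. With $k\ge2$ it is the reverse of (B2). Thus neither leading constant can be lowered, whatever the distributions.

\paragraph{Why chains are needed.}
Let $F_1,F_2,F_3$ be uniform on $[0,\ee]$, $[0,1]$ and $[0,1/\ee]$, and let $(z_1,z_2,z_3)=(Rz,z,Rz)$. Then $\Ch_\lambda(F_1,F_2)=\lambda$ and $\Ch_\lambda(F_3,F_2)=1-\lambda$. Suppose $N\le T^a$, $z>a$ and $R$ is large. By Lemma~\ref{lem:approx}(b), both changes satisfy (B1), the first with $\lambda$ near one and the second with $\lambda$ near zero. But if the middle segment is cut in half, the choices $G=F_1$ and $G=F_3$ bound the sum in \eqref{low2} by $z/2$. Counting is therefore impossible for all $z<2a$. By Lemma~\ref{lem:frac}, this effect cannot occur when one $\lambda$ gives $\cI_j(\lambda;\delta_j,\delta_{j+1})\ge(1+\eps)\log N$ for all $j$.

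\paragraph{Minimum spacing.}
For a finite set $\mathcal F$ of at least two laws, define
\[
c^*(a)=\max_{F\ne F'}\ \inf_{0<\lambda<1}\frac{\lambda+(1-\lambda)a}{\Ch_\lambda(F,F')},\qquad
\chi=\sup_{0<\lambda<1}\ \min_{F\ne F'}\cI_{F,F'}(\lambda;1,1)>0,
\]
where $F,F'$ range over $\mathcal F$.

\begin{corollary}\label{cor:fin}
Let $0<a<1$. Consider the models with laws in $\mathcal F$, $N\le T^a$ and $\min_j\delta_j\ge c\log T$. NPPI succeeds if $c>\max\{c^*(a),a/\chi\}$. Counting is impossible if $0<c<c^*(a)$.
\end{corollary}

Whenever $a\le\chi c^*(a)$, the threshold is therefore exactly $c^*(a)$, and not knowing $\mathcal F$ costs nothing to first order. As $a\downarrow0$, $c^*(a)$ decreases to the reciprocal of the smallest Kullback--Leibler divergence in $\mathcal F$. If that divergence is finite, all small $a$ are covered.

\begin{corollary}\label{cor:ks}
Let $0<a\le1$ and $C^*(a)=\max\{(1+\sqrt a)/\sqrt2,\ 2\sqrt a\}$. Consider all models that satisfy \eqref{AF} and have $N\le T^a$. NPPI succeeds if $\underline C>C^*(a)$. Counting is impossible if $0<\underline C<C^*(a)$. With no restriction on $N$, the critical constant is $2$.
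\end{corollary}

\paragraph{Comparison with earlier results.}
Consider the variance change used in the simulations of \cite{AF}, between $\mathcal N(0,1)$ and $\mathcal N(0,4)$, and let $N=T^{o(1)}$. Here $\kappa_j\approx0.161$. The proof in \cite{AF} needs segments longer than about $1.5\times10^4\log T$. The optimal constant in \eqref{AF}, as $a\downarrow0$, gives about $19.2\log T$. By Corollary~\ref{cor:fin}, $3.15\log T$ is enough.

The right side of \eqref{kscond} resembles the Gaussian detection boundary of \cite{JW}, which in our normalization is $\sqrt{\log(T/\ell_j)}+\sqrt{\log N}$. Theorem~\ref{thm:ks} delivers the exact count at that level. Its requirement can also be of smaller order than those of \cite{PCV,VFLR,JW}, because $m_j\le N\rho_j$. For example, if $\delta_{j+1}=2\delta_j$ for all $j$ and $\alpha$ is fixed, it asks only that $\kappa_j^2\ell_j$ exceed a multiple of $\log\log T$. Thresholds of a related form are known for variable selection \cite{But} and community detection \cite{AS}.

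The statement in \cite{AF} has no $\log N$ term in its analogue of \eqref{max}. That term is unavoidable when $N\to\infty$, as it is in the Gaussian case \cite{VFLR}. To see this, let Bernoulli$(1/4)$ and Bernoulli$(3/4)$ segments alternate, with $N=\lfloor\sqrt T\rfloor$. Put $r_j=j\lfloor T/(N+1)\rfloor+k\sigma_j$, where $k=\lfloor\log N\rfloor$ and the $\sigma_j$ are independent fair bits. Each bit affects its own $k$ observations and cannot be guessed with error probability below $2^{-k-1}$. Since $N2^{-k}\to\infty$, every estimator makes some error of at least $k/2$ with probability tending to one.

\section{Computational complexity and practicalities}\label{sec:comp}

NPPI runs in polynomial time. There are $O(T^3)$ comparisons. For each, the maximum over $\cA$ is found by dynamic programming on the ordered sample, because the criterion is additive over cells.

For fixed $K$, put $R_0=-\infty$ and $R_k=\max\{R_{k-1},-\zeta_k\}+S(I_k)$. Then \eqref{adm} says that $R_k\le0$ for all $k$. The recursion is monotone, so it suffices to keep the smallest feasible $R_k$ for each $k$ and each right end-point of $I_k$. Running it with a prescribed value of $c_j$ gives $\underline c_j$ and $\bar c_j$. The quantities $\eps$, $a$ and $\mathcal F$ enter only the analysis.

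\section{Discussion}\label{sec:disc}

The guarantees are for NPPI; we make no claim that NPID attains them. NPPI is more expensive to compute, its lower-order constants have not been tuned, and we report no numerical experiments. The lower bounds concern configurations that may occur polynomially many times. They do not say that (B1) and (B2) are necessary for each individual sequence. Finally, the thresholds for given distributions are established for changes of non-vanishing size. Proposition~\ref{prop} gives sufficient conditions for vanishing changes as well, but we do not prove matching lower bounds for each such sequence of laws.

\appendix

\section{Outline of the proofs}

For a comparison across a change, a weighted sum of the contrast and of the large deviation cost of the noise is at least the information \eqref{info}. Admissibility bounds the total contrast along consecutive pieces, and a union bound controls the total noise. So an admissible partition cannot leave much information inside any run of pieces.

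By (B1), every change then has a cut nearby. If these cuts cannot be chosen distinct, some of them form a chain, which (B2) excludes. The same argument keeps every cut away from the neighbouring changes, so the intervals $(s_j,e_j]$ isolate the changes.

\section{Proofs of Theorems \ref{thm:ch} and \ref{thm:ks}}

Call a random variable $V\ge0$ \emph{exponentially bounded} if $\Prob(V>z)\le\ee^{-z}$ for all $z\ge0$. Since $\psi$ is increasing on $[0,\infty)$, such a variable satisfies
\begin{equation}\label{cal}
\E\,\ee^{\psi(V)}\le\int_0^\infty\frac{2\,dz}{(2+z)^2}=1.
\end{equation}
We use three standard facts. Here $\hat F_n$ is the empirical law of $n$ independent draws from any law $F$.
\begin{itemize}
\item $\Prob(n\|\hat F_n-F\|^2>z)\le2\ee^{-2z}$ \cite{Mas}.
\item The sequence $\|\hat F_n-F\|$ is a reverse submartingale \cite[Lemma 2.4.5]{vdVW}.
\item If $W$ is a function of independent variables that changes by at most $c_t$ when the $t$th is changed, then $\Prob(W>\E W+z)\le\exp(-2z^2/\sum c_t^2)$ \cite{McD}.
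\end{itemize}
We also use the following case of the Cauchy--Schwarz inequality:
\begin{equation}\label{cs}
\lambda(1-\lambda)(u+v)^2\le\lambda u^2+(1-\lambda)v^2.
\end{equation}

\begin{lemma}\label{lem:emp}
\textup{(a)} Let $\hat P,\hat Q$ be the empirical laws of independent samples of sizes $x,y$ from $F,F'$. Put $W=\sqrt{H(x,y)}\,\|(\hat P-F)-(\hat Q-F')\|$. Then $(W-2)_+^2$ is exponentially bounded.

\textup{(b)} For $k\ge1$ and $z>0$, $\Prob(\sup_{n\ge k}\|\hat F_n-F\|\ge z)\le3\exp(-kz^2)$.
\end{lemma}

\begin{proof}
(a) We have $n\E\|\hat F_n-F\|^2\le\int_0^\infty\min\{1,2\ee^{-2z}\}\,dz<1$. Hence $\E W\le\sqrt{H(x,y)}\,(x^{-1/2}+y^{-1/2})\le2$. Apply the third fact with $\sum c_t^2=H(x,y)(1/x+1/y)=2$.

(b) The first fact gives $\E\exp(k\|\hat F_k-F\|^2)\le3$. Apply Doob's inequality to the reverse submartingale $\exp(k\|\hat F_n-F\|^2)$, $n\ge k$.
\end{proof}

\begin{lemma}\label{lem:null}
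The true partition is admissible with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
Let $I=(s,e]$ be a true segment. Take a comparison in $I$, put $n=x+y$, and condition on the ordered pooled sample. A partition $\cA$ divides this sample into $k\le|\cA|$ non-empty groups of consecutive values. For each $k$ there are at most $n^{k-1}$ such groupings.

Fix one, with group sizes $\nu_i$. The vector of counts from the left arm has at most $(n+1)^{k-1}$ possible values $(x_i)$. With $\mathsf h$ the binary entropy, each has probability
\[
\prod_i\binom{\nu_i}{x_i}\Big/\binom nx\le(n+1)\exp\Big\{\sum_i\nu_i\mathsf h(x_i/\nu_i)-n\mathsf h(x/n)\Big\}=(n+1)\exp(-J_\tau^\cA).
\]
So the second term in $B_\tau$ exceeds $z\ge0$ with probability at most $\sum_{k\ge1}(n+1)^{2k-1-3k}\ee^{-z}\le\ee^{-z}$. With Lemma~\ref{lem:emp}(a), this gives $\Prob(B_\tau>z)\le2\ee^{-z}$.

For given $g$ and $i\ge1$, at most two multiples $b$ of $g$ have $\lfloor\min\{b-s,e-b\}/g\rfloor=i$. Also $i\le T/g$ and $g\le T/2$. Hence
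\[
\sum_\tau2\ee^{-\pi_I(\tau)}\le\frac18\Big(\frac{\pi^2}6\Big)^2\sum_{g}\frac{2}{(1+\log(T/g))^2}\le\frac18\Big(\frac{\pi^2}6\Big)^2\frac2{\log2}<1.
\]
Thus $M(I)$ is exponentially bounded, and $\E\,\ee^{S(I)}\le1$ by \eqref{cal}.

The scores of the true segments are independent. For fixed $i$, $\exp\sum_{l=i}^kS(I_l)$ is therefore a non-negative supermartingale in $k$, with mean at most one. It ever exceeds $\ee^{\zeta_i}$ with probability at most $\ee^{-\zeta_i}\le\frac\alpha2\{1/(N+1)+\delta_i/T\}$. Sum over $i$.
\end{proof}

Let $\cI_j^\cA$ be the quantity \eqref{info} for the laws induced by $F_j,F_{j+1}$ on the finite set $\cA$. For each change we choose a function $\cJ_j$ and an integer $k_j$ in one of two ways:
\begin{equation}\label{gauge}
\cJ_j(\lambda;x,y)=\lambda(1-\lambda)\kappa_j^2H(x,y),\quad k_j=0;\qquad\text{or}\qquad\cJ_j=\cI_j^{\cA_j},\quad k_j=|\cA_j|.
\end{equation}
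Both choices have the properties listed after \eqref{info}.

\begin{lemma}\label{lem:key}
Let the arms of $\tau$ have lengths $x,y$ and lie in segments $j$ and $j+1$, respectively. There is an exponentially bounded $V_\tau$, depending only on the observations in the arms, such that for all $\lambda,\theta\in(0,1)$,
\[
(1-\theta)\cJ_j(\lambda;x,y)\le\lambda B_\tau+(1-\lambda)V_\tau+3k_j\log(x+y+1)+4/\theta.
\]
\end{lemma}

\begin{proof}
For the first choice in \eqref{gauge}, take $V_\tau=(W-2)_+^2$ from Lemma~\ref{lem:emp}(a). Then
\[
\kappa_j\sqrt{H(x,y)}\le Z_\tau+W\le\sqrt{B_\tau}+\sqrt{V_\tau}+4.
\]
So $(1-\theta)\kappa_j^2H(x,y)\le(\sqrt{B_\tau}+\sqrt{V_\tau})^2+16/\theta$. Multiply by $\lambda(1-\lambda)$ and use \eqref{cs}.

For the second choice, write $\cA=\cA_j$ and $U=x\KL_\cA(\hat P,F_j)+y\KL_\cA(\hat Q,F_{j+1})$. The cell counts of the two arms take at most $(x+y+1)^{2k_j}$ values. Each has probability at most $\ee^{-U}$, evaluated at that value. Hence $V_\tau=(U-2k_j\log(x+y+1))_+$ is exponentially bounded. By Jensen's inequality,
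\[
\lambda\KL_\cA(\hat P,\hat R)+(1-\lambda)\KL_\cA(\hat P,F_j)\ge-\log\sum_{A\in\cA}\hat R(A)^\lambda F_j(A)^{1-\lambda},
\]
and likewise for $\hat Q$ and $F_{j+1}$. Therefore $\lambda J_\tau^\cA+(1-\lambda)U\ge\cI_j^\cA(\lambda;x,y)$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:frac}
In any chain, the numbers $p_j=\min\{x_j/\delta_j,\ y_j/\delta_{j+1}\}$ satisfy $\sum_jp_j\ge1$. Consequently,
\[
\sum_j\cI_j(\lambda;x_j,y_j)\ge\min_j\cI_j(\lambda;\delta_j,\delta_{j+1}).
\]
\end{lemma}

\begin{proof}
Let $j$ be the first index with $x_j/\delta_j\le y_j/\delta_{j+1}$; the index $j_1$ has this property. If $j=j_0$, then $p_j=1$. Otherwise $p_{j-1}+p_j=(y_{j-1}+x_j)/\delta_j=1$. The last claim follows from monotonicity and homogeneity.
\end{proof}

\begin{lemma}\label{lem:approx}
Fix $\eps\in(0,1/2]$, $\theta\in(0,1)$ and $L<\infty$, and write $\cI=\cI_{F,F'}$. The $o(1)$ terms below are uniform in $F,F'$, in $\lambda\in[\eps,1-\eps]$ and in the stated $x,y$.
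\begin{itemize}
\item[(a)] For all $x,y>0$, $\cI(\lambda;x,y)\ge\lambda(1-\lambda)\|F-F'\|^2H(x,y)$.
\item[(b)] Let $x\in[\theta,1]$. Then $\cI(\lambda;x,y)\le x\Ch_\lambda(F',F)$ for all $y$, and
\[
\cI(\lambda;x,q)\ge\min\{x\Ch_\lambda(F',F),L\}-o(1)\qquad\text{as }q\to\infty.
\]
\item[(c)] Fix $q$ and let $x,y\in[\theta,q]$. Suppose $dF/d(F+F')$ is within $\eta$ in $L^1(F+F')$ of a function constant on the cells of $\cA$. Then $\cI^\cA(\lambda;x,y)\ge\cI(\lambda;x,y)-o(1)$ as $\eta\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\|\cdot\|_1$ for the $L^1$ distance between densities, and $\mathsf A(G,F)=\int g^\lambda f^{1-\lambda}$. H\"older's inequality gives
\begin{equation}\label{hol}
|\mathsf A(G,F)-\mathsf A(\tilde G,F)|\le\|G-\tilde G\|_1^\lambda,\qquad|\mathsf A(G,F)-\mathsf A(G,\tilde F)|\le\|F-\tilde F\|_1^{1-\lambda}.
\end{equation}
When $\Ch_\lambda(G,F)$ is finite, it equals $\lambda\KL(P,G)+(1-\lambda)\KL(P,F)$ for the law $P$ with density proportional to $g^\lambda f^{1-\lambda}$. Pinsker's inequality and \eqref{cs} then give
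\begin{equation}\label{pin}
\Ch_\lambda(G,F)\ge\tfrac12\lambda(1-\lambda)\|G-F\|_1^2.
\end{equation}

(a) Combine \eqref{pin} with $x\|G-F\|_1^2+y\|G-F'\|_1^2\ge\frac{xy}{x+y}\|F-F'\|_1^2$ and $\|F-F'\|_1\ge2\|F-F'\|$.

(b) For the upper bound, take $G=F'$. Next, suppose $x\Ch_\lambda(G,F)+q\Ch_\lambda(G,F')<L$. Then $\mathsf A(G,F)\ge\ee^{-L/\theta}$, and $\|G-F'\|_1^2\le2L/(q\eps^2)$ by \eqref{pin}. By \eqref{hol}, $\Ch_\lambda(F',F)\le\Ch_\lambda(G,F)+o(1)$. This gives the lower bound.

(c) Put $\mu=F+F'$. Obtain $\tilde F,\tilde F'$ by averaging the $\mu$-densities of $F,F'$ over each cell. Then $\|F-\tilde F\|_1=\|F'-\tilde F'\|_1\le2\eta$. In the infimum defining $\cI^\cA$, it suffices to consider laws carried by cells of positive $\mu$-mass. Each of these extends to a law $G$ whose $\mu$-density is constant on cells. Hence
\[
\exp(-\cI^\cA)\le\sup_G\mathsf A(G,\tilde F)^x\mathsf A(G,\tilde F')^y\le\exp(-\cI)+o(1).
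\]
The second inequality uses \eqref{hol} and the uniform continuity of $u^xv^y$ on $[0,1]^2\times[\theta,q]^2$. Taking $G=\mu/2$ shows that $\cI\le2q\log2$, so we may take logarithms.
\end{proof}

Both theorems follow from one finite-sample statement. For a positive integer $q$, put
\[
\cJ_j^q(\lambda;x,y)=\cJ_j\big(\lambda;\min\{x,q\ell_j\},\min\{y,q\ell_j\}\big),\qquad
\omega_j=k_j\log(2\ell_j)+\log\frac{2(1+\log(T/\ell_j))}\alpha.
\]
Note that $\omega_j\ge\log2$, and that $\cJ_j^q(\lambda;px,py)\ge p\cJ_j^q(\lambda;x,y)$ for $0<p\le1$.

\begin{proposition}\label{prop}
Let $\eps\in(0,1]$, $\theta=\eps/10$ and $q\in\mathbb N$. There is a $C=C(\eps,q)$ such that NPPI succeeds with constant $C$ whenever, for some choices in \eqref{gauge}, the following two conditions hold.
\begin{itemize}
\item[(C1)] For every $j$ there is a $\lambda\in(0,1)$ with
\[
\cJ_j^q(\lambda;\delta_j,\delta_{j+1})\ge(1+\eps)\{\lambda\log m_j+(1-\lambda)\log n_j\}+C\omega_j.
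\]
\item[(C2)] For every chain with all $x_j\ge\theta\delta_j$ and $y_j\ge\theta\delta_{j+1}$, there is a $\lambda\in(0,1)$ with
\[
\sum_{j=j_0}^{j_1}\cJ_j^q(\lambda;x_j,y_j)\ge(1+\eps)\min_{j_0\le j\le j_1}\log n_j.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\eps$ and $q$, and $C$ is chosen last. Note that $(1-\theta)^5(1+\eps)\ge1$. Put $d_j^-=\min\{\delta_j,q\ell_j\}$ and $d_j^+=\min\{\delta_{j+1},q\ell_j\}$, and define the zones
\[
\cZ_j=[r_j-(1-\theta)d_j^-,\ r_j+(1-\theta)d_j^+]\subset(r_{j-1},r_{j+1}).
\]

\medskip\noindent\textbf{Step 1: the event $\Omega$.}
Let $g_j$ be the largest power of two not exceeding $\max\{1,\theta^2\ell_j/2\}$, so that $g_j>\theta^2\ell_j/4$. Let $b_j$ be the largest multiple of $g_j$ not exceeding $r_j$. Let $\mathcal T_j$ consist of the comparisons $(g_j,b_j,u,v)$ with arms in $(r_j-d_j^-,r_j+d_j^+]$.

Since $b_j\le r_j\le b_j+g_j-1$, Lemma~\ref{lem:key} applies to each of them. They have $u,v\le4q/\theta^2$, so $|\mathcal T_j|\le Q:=16q^2/\theta^4$.

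Given integers $x\in[\theta\ell_j,d_j^-]$ and $y\in[\theta\ell_j,d_j^+]$, some member of $\mathcal T_j$ lies in $(r_j-x,r_j+y]$ and has arms of lengths at least $(1-\theta)x$ and $(1-\theta)y$. Indeed, nothing is lost if $g_j=1$. Otherwise each arm loses at most $2g_j\le\theta^2\ell_j$.

Let $\Omega$ be the event that the true partition is admissible and that
\begin{equation}\label{noise}
\sum_{j=j_0}^{j_1}\psi(V_{\tau_j})\le\log(2n_{j_0}/\alpha)+(j_1-j_0+1)\log(2Q)
\end{equation}
for all $j_0\le j_1$ and all $\tau_j\in\mathcal T_j$ with pairwise disjoint arms. By independence, \eqref{cal} and Markov's inequality, a given sequence of $k$ comparisons violates \eqref{noise} with probability at most $\alpha(2Q)^{-k}/(2n_{j_0})$. There are at most $Q^k$ such sequences for each $j_0$. Also $\sum_j1/n_j\le1+\sum_j\ell_j/T\le2$. With Lemma~\ref{lem:null}, this gives $\Prob(\Omega)\ge1-2\alpha$.

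\medskip\noindent\textbf{Step 2: the number of change-points.}
Work on $\Omega$, and fix any admissible partition with $K\le N$ cuts. We show that $K=N$ and $c_j\in\cZ_j$ for all $j$.

\smallskip\noindent\textbf{Step 2.1.}
Suppose that $r_{j_0},\ldots,r_{j_1}$ lie in consecutive pieces $I^{j_0},\ldots,I^{j_1}$, where $j_0=j_1$ is allowed. Suppose also that the distance $h_j$ from $r_j$ to the nearer end of $I^j=(s^j,e^j]$ is at least $\theta\ell_j$. Put
\[
x_j'=\min\{r_j-s^j,d_j^-\},\qquad y_j'=\min\{e^j-r_j,d_j^+\},
\]
and choose $\tau_j\in\mathcal T_j$ for these lengths as in Step 1.

Since $h_j\ge g_j$, we have $\pi_{I^j}(\tau_j)\le\log^+(h_j/\ell_j)+O(\omega_j)$, where $\log^+=\max\{0,\log\}$. Lemma~\ref{lem:key} gives
\[
(1-\theta)^2\cJ_j(\lambda;x_j',y_j')\le\lambda\{M(I^j)+\log^+(h_j/\ell_j)\}+(1-\lambda)V_{\tau_j}+O(\omega_j).
\]
Multiply by $1-\theta$ and use $(1-\theta)z\le\psi(z)+O(1)$. Sum over $j$, and apply \eqref{noise} and \eqref{adm} with $K+1\le2N$. For every $\lambda\in(0,1)$ we obtain
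\begin{equation}\label{star}
\begin{split}
(1-\theta)^3\sum_j\cJ_j(\lambda;x_j',y_j')\le{}&\lambda\Big[\log\min\Big\{N,\frac T{|I^{j_0}|}\Big\}+\sum_j\log^+\frac{h_j}{\ell_j}\Big]\\
&+(1-\lambda)\log n_{j_0}+O\Big(\sum_j\omega_j\Big).
\end{split}
\end{equation}

\smallskip\noindent\textbf{Step 2.2.}
We claim that every zone contains a cut. Otherwise let $\cZ_j$ be the first that does not. It lies inside one piece $I^j$. So $x_j'\ge(1-\theta)d_j^-$, $y_j'\ge(1-\theta)d_j^+$ and $|I^j|\ge\ell_j$.

If $j=1$, then $h_j\le\delta_1$. If $j>1$, then $\cZ_{j-1}$ contains a cut, which lies in $[r_{j-1}-q\delta_j,r_j)$. In both cases $h_j\le(q+1)\delta_j\le(q+1)\rho_j\ell_j$. Also $h_j\le|I^j|$. Hence
\[
\min\{N,T/|I^j|\}\max\{1,h_j/\ell_j\}\le(q+1)m_j.
\]
Now \eqref{star}, with $j_0=j_1=j$, gives for every $\lambda$
\[
(1-\theta)^4\cJ_j^q(\lambda;\delta_j,\delta_{j+1})\le\lambda\log m_j+(1-\lambda)\log n_j+O(\omega_j).
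\]
This contradicts (C1) when $C$ is large.

\smallskip\noindent\textbf{Step 2.3.}
Put $t_0=0$, and let $t_j$ be the smallest cut in $\cZ_j$ that exceeds $t_{j-1}$. If this defines $t_1,\ldots,t_N$, then $K=N$ and $c_j=t_j\in\cZ_j$, as required.

Suppose instead that the construction first fails at $j_1$. By Step 2.2, $j_1\ge2$ and $\cZ_{j_1}$ contains a cut. That cut is at most $t_{j_1-1}<r_{j_1}$, so $t_{j_1-1}\in\cZ_{j_1}$. Let $j_0$ be the largest index below $j_1$ with $t_{j_0-1}\notin\cZ_{j_0}$; it exists because $t_0\notin\cZ_1$. The construction then has the following properties:
\begin{itemize}
\item $t_j\in\cZ_j\cap\cZ_{j+1}\subset(r_j,r_{j+1})$ for $j_0\le j<j_1$;
\item $t_{j_0},\ldots,t_{j_1-1}$ are consecutive cuts;
\item $t_{j_0}$ is the first cut in $\cZ_{j_0}$, and $t_{j_1-1}$ is the last cut in $\cZ_{j_1}$.
\end{itemize}
So $r_{j_0},\ldots,r_{j_1}$ lie in consecutive pieces. Setting $y_j=t_j-r_j$ and $x_{j+1}=r_{j+1}-t_j$ for $j_0\le j<j_1$ defines a chain. By the definition of the zones, this chain has all $x_j\ge\theta\delta_j$ and $y_j\ge\theta\delta_{j+1}$. Moreover $\theta\ell_j\le h_j\le q\ell_j$, $|I^{j_0}|\ge\ell_{j_0}$, and
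\[
x_j'\ge(1-\theta)\min\{x_j,q\ell_j\},\qquad y_j'\ge(1-\theta)\min\{y_j,q\ell_j\}.
\]
For $j_0\le j<j_1$ we have $\theta\ell_{j+1}\le y_j\le q\ell_j$, and hence $n_j\le(q/\theta)n_{j+1}$. So $\log n_{j_0}\le\min_j\log n_j+O(j_1-j_0)$. With $\Phi(\lambda)=\sum_j\cJ_j^q(\lambda;x_j,y_j)$, inequality \eqref{star} becomes
\begin{equation}\label{up}
(1-\theta)^4\sup_\lambda\Phi(\lambda)\le\min_j\log n_j+O\Big(\sum_j\omega_j\Big).
\end{equation}

A non-negative concave function on $(0,1)$ attains at least half its supremum at $1/2$. So (C1) gives $\Phi(1/2)\ge\frac12\theta C\sum_j\omega_j$. Taking $\lambda$ from (C2) and using concavity again,
\[
\Phi\big((1-\theta)\lambda+\theta/2\big)\ge(1-\theta)(1+\eps)\min_j\log n_j+\tfrac12\theta^2C\sum_j\omega_j.
\]
For large $C$ this contradicts \eqref{up}.

The true partition is admissible on $\Omega$. We conclude that on $\Omega$, $\hat N=N$ and $r_j\in[\underline c_j,\bar c_j]\subset\cZ_j$ for all $j$.

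\medskip\noindent\textbf{Step 3: the locations.}
On $\Omega$, Step 2 gives
\[
r_{j-1}\le\bar c_{j-1}\le r_j-\theta\delta_j,\qquad r_j+\theta\delta_{j+1}\le\underline c_{j+1}\le r_{j+1},\qquad\theta\ell_j\le w_j\le(q+1)\ell_j.
\]
Drop the index $j$ from $r_j,s_j,e_j,\kappa_j$. Then $(s,e]\subset(r_{j-1},r_{j+1}]$, and both $r-s$ and $e-r$ lie in $[\theta\ell_j,(2q+1)\ell_j]$. Each is thus at least $\beta(e-s)$, where $\beta=\theta/(4q+2)$. Also, $r$ is among the candidates for $\hat r_j$.

The estimate maximizes $\|D(b)\|$, where
\[
D(b)=(b-s)(\hat F_{s,b}-\hat F_{s,e})=\frac{(b-s)(e-b)}{e-s}(\hat F_{s,b}-\hat F_{b,e}).
\]
For $s<b<r$ we have the identity
\[
D(b)=\frac{b-s}{r-s}D(r)-(r-b)(\hat F_{b,r}-\hat F_{s,r}).
\]
Hence $\|D(b)\|\ge\|D(r)\|$ implies
\begin{equation}\label{loc}
\|\hat F_{b,r}-\hat F_{s,r}\|\ge\frac{\|D(r)\|}{r-s}\ge\beta\|\hat F_{s,r}-\hat F_{r,e}\|.
\end{equation}

Let $k=\lceil\beta z/\kappa^2\rceil$. Let $\xi$ be the largest of the numbers $\|\hat F_{r-n,r}-F_j\|$, $k\le n\le\delta_j$, and $\|\hat F_{r,r+n}-F_{j+1}\|$, $k\le n\le\delta_{j+1}$, or zero if there are none. This variable does not involve the random points $s$ and $e$.

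If $b=\hat r_j<r-z/\kappa^2$, then $r-b$, $r-s$ and $e-r$ are all at least $k$. So \eqref{loc} gives $2\xi\ge\beta(\kappa-2\xi)$, and hence $\xi\ge\beta\kappa/4$. The case $\hat r_j>r+z/\kappa^2$ is symmetric. By Lemma~\ref{lem:emp}(b), $\Prob(\xi\ge\beta\kappa/4)\le6\exp(-\beta^3z/16)$. This proves \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ch}]
We apply Proposition~\ref{prop} with $\eps/2$ in place of $\eps$, so $\theta=\eps/20$. Choose $\gamma\in(0,1)$ with $(1-\gamma)^2(1+\eps)\ge1+\eps/2$.

Let $\lambda\in[\eps,1-\eps]$, $x\in[\theta\delta_j,\delta_j]$ and $y\in[\theta\delta_{j+1},\delta_{j+1}]$. Both $x/\ell_j$ and $y/\ell_j$ are at least $\theta$, and one of them is at most one. By Lemma~\ref{lem:approx}(a), $\cI_j(\lambda;x,y)\ge\eps^4\theta\ell_j$. After division by $\ell_j$, the additive errors in parts (b) and (c) of that lemma are therefore also small relative errors.

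Choose $q$ by part (b), with $L=2/\eps$, and then $\eta$ by part (c). Assumption (B0) supplies partitions $\cA_j$ of bounded size such that, with $\cJ_j=\cI_j^{\cA_j}$,
\begin{equation}\label{red}
\cJ_j^q(\lambda;x,y)\ge(1-\gamma)\min\{\cI_j(\lambda;x,y),\ 2\ell_j/\eps\}
\end{equation}
for all such $\lambda,x,y$. The cap $2\ell_j/\eps\ge2\log T$ exceeds the right sides of (B1) and (B2). Since $n_j\le N$, (C2) follows from (B2).

For (C1), take $(x,y)=(\delta_j,\delta_{j+1})$ and $\lambda$ from (B1). The minimum in \eqref{red} is at least the right side of (B1). It is also at least $\eps^4\ell_j$. Averaging these bounds with weights $1-\gamma$ and $\gamma$ gives
\[
\cJ_j^q(\lambda;\delta_j,\delta_{j+1})\ge(1+\eps/2)\{\lambda\log m_j+(1-\lambda)\log n_j\}+\gamma(1-\gamma)\eps^4\ell_j.
\]
Finally, $\max_j\omega_j/\ell_j\to0$, because $k_j$ is bounded, $\ell_j\ge\eps\log T$ and $\log(1/\alpha)=o(\log T)$. So (C1) holds for large $T$.
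\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ks}]
Use the first choice in \eqref{gauge} and $q=\lceil1/\eps\rceil$. Let $C_0$ be the constant of Proposition~\ref{prop}, and put
\[
L_j=(1+\eps)\log m_j+C_0\omega_j,\qquad L_j'=(1+\eps)\log n_j+C_0\omega_j\le L_j.
\]
We have $H(d_j^-,d_j^+)\ge\frac q{q+1}H(\delta_j,\delta_{j+1})\ge H(\delta_j,\delta_{j+1})/(1+\eps)$. So \eqref{kscond} with $C=\max\{C_0,\sqrt{8C_0}\}$ gives
\[
\cJ_j^q(\lambda;\delta_j,\delta_{j+1})\ge\lambda(1-\lambda)\Big(\sqrt{L_j}+\sqrt{L_j'}\Big)^2.
\]
At $\lambda=\sqrt{L_j'}/(\sqrt{L_j}+\sqrt{L_j'})$, the right side equals $\lambda L_j+(1-\lambda)L_j'$. This is (C1).

At $\lambda=1/2$, the right side is at least $L_j'$. For any chain it follows that $\sum_j\cJ_j^q(1/2;x_j,y_j)\ge\sum_jp_jL_j'$, and Lemma~\ref{lem:frac} gives (C2).
\end{proof}

\section{Proofs of Theorem \ref{thm:low} and the corollaries}

The first half of the next proof is the classical tilting argument for Chernoff's bound \cite{Che}.

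\begin{lemma}\label{lem:low}
Fix finitely many pairs of laws $(G_i,F_i)$ and numbers $z_i>0$. Let $P_0,P_1$ be product laws in which $z_i\log T+O(1)$ coordinates have law $G_i$ under $P_0$ and $F_i$ under $P_1$. Let $n=T^{\nu+o(1)}$ and $p=T^{-\gamma+o(1)}\le1/2$. Observe $n$ independent blocks with laws $P_{\sigma_1},\ldots,P_{\sigma_n}$, where the $\sigma_l$ are independent Bernoulli$(p)$. Suppose that
\[
\phi(\lambda)=\sum_iz_i\Ch_\lambda(G_i,F_i)+(1-\lambda)\gamma\qquad\text{satisfies}\qquad\sup_{0<\lambda<1}\phi(\lambda)<\nu.
\]
Then every estimator of $\sum_l\sigma_l$ is correct with probability tending to zero.
\end{lemma}

\begin{proof}
Let $f_0,f_1$ be densities of $P_0,P_1$, and let $\beta=\int\min\{(1-p)f_0,pf_1\}$. We first show that $n\beta\to\infty$.

The function $\phi$ is concave and smooth on $(0,1)$. Let $P_\lambda$ be the product law with density proportional to $f_0^\lambda f_1^{1-\lambda}$, and let $\Lambda=\log\{f_0/(pf_1)\}$. Then
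\[
2\beta\ge\int\min\{f_0,pf_1\}=T^{-\phi(\lambda)+o(1)}\,\E_{P_\lambda}\min\{\ee^{(1-\lambda)\Lambda},\ee^{-\lambda\Lambda}\}.
\]
By the law of large numbers, $\Lambda/\log T\to-\phi'(\lambda)$ in $P_\lambda$-probability. Hence
\[
\limsup_{T\to\infty}\frac{\log(1/\beta)}{\log T}\le\phi(\lambda)+\max\{(1-\lambda)\phi'(\lambda),\,-\lambda\phi'(\lambda)\}.
\]
The last term vanishes at a stationary point of $\phi$. If there is none, let $\lambda\uparrow1$ when $\phi$ increases, and $\lambda\downarrow0$ when it decreases. Concavity keeps $|\phi'(\lambda)|\le|\phi'(1/2)|$ along either limit, so the last term tends to zero. Thus $n\beta\to\infty$.

The joint density of a label and its block dominates $\min\{(1-p)f_0,pf_1\}$ for both values of the label. We can therefore generate the blocks so that each is independently marked with probability $2\beta$, and the label of a marked block is a fair bit independent of its data.

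Reveal the marks and all unmarked labels, as well as the data. The unknown part of $\sum_l\sigma_l$ is then Binomial$(n',1/2)$, where $n'\sim\text{Binomial}(n,2\beta)$ tends to infinity in probability. Its largest point mass tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
(i) Place $n=T^{1-o(1)}$ blocks of length $\ell$ in a background with law $F$. Keep them at least $\ell\log T$ from each other and from the ends of the sample. Give each block the law $F'$ with probability $p=T^a/(4n)$, and $F$ otherwise.

Then $N=2\sum_l\sigma_l$, and the model belongs to the class with probability tending to one. Lemma~\ref{lem:low} applies with $\nu=1$ and $\gamma=1-a$, because $\phi(\lambda)-1$ is the expression in \eqref{low1}.

(ii) Let $\mathcal G$ be the convex set of tuples of laws $(G_1,\ldots,G_k)$ with $G_j\ge c(F_j+F_{j+1})$ for some $c>0$. Replacing $G_j$ by $(1-2c)G_j+c(F_j+F_{j+1})$ increases $\Ch_\lambda(G_j,\cdot)$ by at most $-\log(1-2c)$. So restricting to $\mathcal G$ does not change the infima in \eqref{info}. On $\mathcal G$, the function
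\[
\Psi(\lambda,G)=\sum_j\{x_j\Ch_\lambda(G_j,F_j)+y_j\Ch_\lambda(G_j,F_{j+1})\}
\]
extends continuously to $\lambda\in[0,1]$. It is finite, non-negative, concave in $\lambda$ and convex in $G$.

Fan's minimax theorem \cite{Fan} applies to a concave--convex function that is upper semicontinuous in its concave variable, when that variable ranges over a compact convex set. It gives $\inf_G\max_\lambda\Psi=\max_\lambda\inf_G\Psi$. The function $\inf_G\Psi$ is concave, so its values at $0$ and $1$ do not exceed its supremum over $(0,1)$. By \eqref{low2}, some $G\in\mathcal G$ has $\max_\lambda\Psi(\lambda,G)<a$.

Cut each interior segment $j+1$ of the pattern in the proportion $y_j:x_{j+1}$, rounding to integers. Give the $j$th resulting stretch the law $G_j$. This second pattern has at most $k-1$ changes.

Choose between the two patterns by a fair coin in each block. Then $N\le T^a$, and $N$ is a strictly increasing function of the number of blocks that follow the first pattern. Apply Lemma~\ref{lem:low} with $\nu=a$ and $\gamma=0$.
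\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fin}]
If $c<c^*(a)$, take $z=c$ and a pair attaining the maximum in $c^*(a)$. The supremum in \eqref{low1} is at most $-(1-c/c^*(a))a<0$, so Theorem~\ref{thm:low}(i) applies.

Now let $c>\max\{c^*(a),a/\chi\}$. We check (B0)--(B2) for a small enough $\eps$. Assumption (B0) holds because $\mathcal F$ is finite. Choose $\lambda_0$ with $c\,\cI_{F,F'}(\lambda_0;1,1)>a$ for all pairs. Lemma~\ref{lem:frac} then gives (B2).

By the definition of $c^*(a)$ and Lemma~\ref{lem:approx}(b), there is an $R$ such that each ordered pair has a $\lambda$ with $c\,\cI_{F',F}(\lambda;1,R)>\lambda+(1-\lambda)a$. Since $m_j\le T$, this gives (B1) when $\rho_j\ge R$. When $\rho_j<R$, we have $m_j\le RT^a$, and $\lambda_0$ gives (B1) for large $T$. Apply Theorem~\ref{thm:ch}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ks}]
Let $\underline C>C^*(a)$. We have $H(\delta_j,\delta_{j+1})=2\ell_j\rho_j/(1+\rho_j)\ge\ell_j$. Choose $R$ with $\underline C\sqrt{2R/(1+R)}>1+\sqrt a$. When $\rho_j\ge R$, use $m_j\le T$ and $n_j\le T^a$. When $\rho_j<R$, use $m_j\le RT^a$ and $\underline C>2\sqrt a$. In both cases \eqref{kscond} holds for small $\eps$ and large $T$, so Theorem~\ref{thm:ks} applies.

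Let $\underline C<C^*(a)$. The classes increase with $a$ and $C^*$ is continuous, so we may assume $a<1$. Write $\mathsf B_h$ for the Bernoulli$(1/2+h)$ law. A Taylor expansion gives
\[
\Ch_\lambda(\mathsf B_0,\mathsf B_h)=2\lambda(1-\lambda)h^2+O(h^4),
\]
uniformly in $\lambda$. Fix a small $\kappa>0$ and put $z=\underline C^2/\kappa^2$.

Suppose first that $2\underline C^2<(1+\sqrt a)^2$. By \eqref{cs}, $\lambda+(1-\lambda)a\ge\lambda(1-\lambda)(1+\sqrt a)^2$, and the left side is also at least $a$. So \eqref{low1} holds for $F=\mathsf B_0$ and $F'=\mathsf B_\kappa$ when $\kappa$ is small.

Otherwise $\underline C^2<4a$. Use the construction in the proof of Theorem~\ref{thm:low}(ii) with $k=1$, $z_1=z_2=z$, $F_1=\mathsf B_{-\kappa/2}$, $F_2=\mathsf B_{\kappa/2}$ and $G_1=\mathsf B_0$. Take the point mass at $2$ as background. Then $\max_\lambda\Psi=\underline C^2/4+O(\kappa^2)<a$ for small $\kappa$.

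In both cases, all models in the resulting class satisfy \eqref{AF} and $N\le T^a$, so counting is impossible.
\end{proof}

\end{document}
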